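# The inertial-like subgradient extragradient rule tolerates small constant inertia under independent sampling, but under no almost cyclic order of two or more mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial-like subgradient extragradient rule of Ceng and Yin extrapolates by $S_{i_n}x_n+\alpha_n(S_{i_n}x_n-S_{i_n}x_{n-1})$. It takes the nonexpansive mappings $S_1,\dots,S_N$ cyclically and truncates the inertial term to $o(\beta_n)$, where $\beta_n$ is the viscosity weight. We show that the need for this truncation depends on the order of the mappings. With independent uniform indices and a constant averaging weight, the untruncated rule converges in mean square for every constant inertia below an explicit bound independent of $N$. In contrast, for every positive inertia in this range and all $M\ge N\ge2$, we construct one finite-dimensional problem on which, for small viscosity weights, every order that uses each mapping in any $M$ consecutive steps fails. In particular, random reshuffling can fail on every sample path. For the cyclic order with $N=3$, three half-planes in $\mathbf R^2$ suffice. Almost cyclic orders do admit $\alpha_n=a\sqrt{\beta_n}$ for $a$ below an explicit constant. For the version of the rule without powers, both constants are the best possible ones that are independent of $N$.

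*2020 Mathematics Subject Classification.* 47H09; 47J20; 47J25.

*Keywords.* Inertial-like rule, hierarchical variational inequality, almost cyclic control, random reshuffling, counterexample.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. A mapping $S:H\to H$ is asymptotically nonexpansive if each $S^n$ is $(1+\theta_n)$-Lipschitz, where $0\le\theta_n\to0$. For $A:H\to H$, the set $\mathrm{VI}(C,A)$ consists of the $u\in C$ with $\langle Au,v-u\rangle\ge0$ for all $v\in C$. The general system of variational inequalities for two operators $B_1,B_2$ is equivalent to the fixed point problem for
$$G=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2);$$
see [4]. Given nonexpansive mappings $S_1,\dots,S_N$, put
$$\Omega=\mathrm{Fix}(S)\cap\bigcap_{l=1}^N\mathrm{Fix}(S_l)\cap\mathrm{Fix}(G)\cap\mathrm{VI}(C,A).$$
For a contraction $f$ and a strongly monotone operator $F$, the hierarchical variational inequality (HVI) asks for $x^*\in\Omega$ such that
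$$\langle(\rho F-f)x^*,p-x^*\rangle\ge0\quad\forall p\in\Omega.\tag{1}$$

Ceng, Petruşel, Qin and Yao [3] combined the subgradient extragradient method [6] with the *inertial-like step*
$$u_n=S_{i_n}x_n+\alpha_n(S_{i_n}x_n-S_{i_n}x_{n-1}).\tag{2}$$
Ceng and Yin [5] used this step to solve (1). In both papers the *control* $\{i_n\}$ is cyclic, that is, $i_n\equiv n \pmod N$. Both also impose
$$\alpha_n\|x_n-x_{n-1}\|\le\epsilon_n,\qquad \epsilon_n/\beta_n\to0.\tag{3}$$
Under (3), the inertial term is a negligible error.

The classical inertial steps need no such truncation [1, 8]. The result closest to our question is due to Cortild and Peypouquet [8, Proposition 2.1 and Section 3.1]. For mappings with a common fixed point, it shows that the iteration
$$x_{n+1}=\gamma x_n+(1-\gamma)S_{i_n}\big(x_n+\alpha(x_n-x_{n-1})\big)$$
has square-summable steps under *every* control, provided $\alpha\in[0,1]$ and $\alpha<\gamma/(1-\gamma)$. For affine mappings this extrapolation coincides with (2). One might therefore expect (2) to tolerate a small constant inertia.

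We show that the answer depends on the control. A control is *$M$-almost cyclic* if any $M$ consecutive terms contain all of $1,\dots,N$. Every realization of random reshuffling, which uses a fresh permutation in each sweep, is $(2N-1)$-almost cyclic. With $\gamma,\lambda$ the averaging parameters of the rule and $\sigma=\rho\eta-\delta$ as in Section 3, put
$$t=1-\gamma,\qquad\kappa_0=\frac t\gamma,\qquad\kappa=\kappa_0+\frac\lambda{1-\lambda}.\tag{4}$$
Our results are the following.

* Under independent uniform sampling, a constant inertia with $t\kappa\alpha(1+\alpha)<1$ gives mean-square convergence (Theorem 3.4). For a pure common fixed point constraint, $\alpha<\gamma/(1-\gamma)$ suffices.
* For $N\ge2$, no positive constant inertia is admissible under any almost cyclic control. One problem defeats all $M$-almost cyclic controls at once (Theorem 4.1 and Proposition 4.4). For $0<\alpha\le\gamma/(1-\gamma)$, the cyclic rule can fail on three linear inequalities in two unknowns (Theorem 4.2).
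* Under almost cyclic controls, $\alpha_n\le a\sqrt{\beta_n}$ is admissible if $t^2\kappa a^2<2\sigma$ (Theorem 3.5).
* For the version of the rule without powers of $S$, neither bound can be enlarged uniformly in $N$ (Proposition 4.4 and Theorem 4.5).

The counterexamples assume that $\sup_n\beta_n$ is small. For the version with powers, we prove failure only beyond the bounds obtained by replacing $\kappa$ with $\kappa_0$. We do not decide the cases of equality.

Sensitivity to the order is known for other methods. Three-block ADMM can diverge in cyclic order [7], while random permutations restore convergence in expectation for linear systems [16]. Reshuffling can be slower than independent sampling [10]. Yoon and Loizou [18] show that stochastic extragradient can diverge when a sample is reused within a step. Mean-square convergence with randomly activated operators, without inertia, is proved for a Haugazeau method in [15]. In our setting, independent sampling succeeds on a consistent problem on which every sequence of permutations fails.

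Section 2 collects the tools, Section 3 proves the convergence theorems, and Section 4 constructs the counterexamples.

## 2. Preliminaries

An operator $A$ is pseudomonotone if $\langle Au,v-u\rangle\ge0$ implies $\langle Av,v-u\rangle\ge0$. An operator $B$ is $\nu$-inverse-strongly monotone if $\langle Bu-Bv,u-v\rangle\ge\nu\|Bu-Bv\|^2$. For $u,v\in H$ and all real $s,s'$ we have
$$\|(1-s)u+sv\|^2=(1-s)\|u\|^2+s\|v\|^2-s(1-s)\|u-v\|^2,\tag{5}$$
$$\|su-s'v\|^2=ss'\|u-v\|^2+(s-s')(s\|u\|^2-s'\|v\|^2).\tag{6}$$

**Lemma 2.1** ([2, Chapter 4]). *If $B_j$ is $\nu_j$-inverse-strongly monotone and $0<\mu_j<2\nu_j$ for $j=1,2$, then $G$ is averaged. In particular, $G$ is nonexpansive, and there is $c_G>0$ such that $\|Gu-p\|^2\le\|u-p\|^2-c_G\|u-Gu\|^2$ for all $u\in H$ and $p\in\mathrm{Fix}(G)$.*

**Lemma 2.2** ([13]). *Let $T:H\to H$ be asymptotically nonexpansive. Then $\mathrm{Fix}(T)$ is closed and convex. If $v_k\rightharpoonup v$ and $v_k-Tv_k\to0$, then $Tv=v$.*

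**Lemma 2.3** ([9]). *Let $A$ be continuous and pseudomonotone. A point $u\in C$ lies in $\mathrm{VI}(C,A)$ if and only if $\langle Av,v-u\rangle\ge0$ for all $v\in C$.*

**Lemma 2.4** (Kirszbraun–Valentine [17]). *Every nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.5** (Perron; see [11, Chapter 8]). *Let $p_n\to p$ and $q_n\to q$ in $\mathbf C$, with all $q_n\ne0$. If $z^2=pz+q$, then the recursion $x_{n+1}=p_nx_n+q_nx_{n-1}$ has a solution with $\limsup|x_n|^{1/n}=|z|$.*

**Lemma 2.6.** *Let $0<\beta_n\to0$ with $\sum\beta_n=\infty$, let $a_n,D_n\ge0$, and fix $c>0$ and an integer $m\ge1$. Suppose that for each $\varepsilon>0$ there is $K$ such that, for all large $n$,*
$$a_{n+1}\le(1-c\beta_n)a_n-cD_n+\varepsilon\beta_n+K\beta_n\sum_{j=0}^mD_{n-j}.$$
*Then $a_n\to0$.*

*Proof.* Put $U_n=a_n+\frac c{m+1}\sum_{j=1}^m(m+1-j)D_{n-j}$. For large $n$,
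$$U_{n+1}\le(1-c\beta_n)U_n+\varepsilon\beta_n-\Big(\frac c{m+1}-(K+c^2)\beta_n\Big)\sum_{j=0}^mD_{n-j}.$$
The last bracket is eventually positive. Hence $\limsup U_n\le\varepsilon/c$ for every $\varepsilon>0$. □

## 3. Main Results

We make the following assumptions.

(o1) $S_1,\dots,S_N:H\to H$ are nonexpansive. Either $S$ is asymptotically nonexpansive and $T_n=S^n$ (the *power version*), or $S$ is nonexpansive, $T_n=S$ and $\theta_n=0$ (the *plain version*).

(o2) $B_1,B_2,\mu_1,\mu_2$ are as in Lemma 2.1.

(o3) $A$ is $L$-Lipschitz and pseudomonotone on $H$, and $\|Av\|\le\liminf\|Av_k\|$ whenever $C\ni v_k\rightharpoonup v$. Also $\Omega\ne\emptyset$.

(o4) $f$ is a $\delta$-contraction, $F$ is Lipschitz and $\eta$-strongly monotone, $\rho>0$, and $\sigma:=\rho\eta-\delta>0$.

The parameters are deterministic and satisfy:

(i) $\beta_n\in(0,1)$, $\beta_n\to0$, $\sum\beta_n=\infty$ and $\theta_n/\beta_n\to0$;

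(ii) $\gamma_n\in[\gamma,\gamma']\subset(0,1)$ and $\lambda_n\in[\lambda',\lambda]\subset(0,1)$.

The hypotheses of [5] imply these. By Lemmas 2.1–2.3, $\Omega$ is closed and convex, so (1) has a unique solution $x^*$.

**Algorithm 3.1.** Take $x_0,x_1\in H$, $\tau_1>0$, $\mu\in(0,1)$, a control $\{i_n\}$ and numbers $\alpha_n\ge0$. For $n\ge1$ do the following.

*Step 1.* Define $u_n$ by (2) and put $q_n=Gu_n$.

*Step 2.* Put
$$w_n=\gamma_nx_n+(1-\gamma_n)q_n+\beta_n(f(x_n)-\rho Fq_n),\qquad y_n=P_C(w_n-\tau_nAw_n).$$

*Step 3.* With $C_n=\{x:\langle w_n-\tau_nAw_n-y_n,x-y_n\rangle\le0\}$, put
$$z_n=P_{C_n}(w_n-\tau_nAy_n),\qquad x_{n+1}=(1-\lambda_n)w_n+\lambda_nT_nz_n.$$

*Step 4.* Put
$$\tau_{n+1}=\min\Big\{\tau_n,\ \mu\frac{\|w_n-y_n\|^2+\|z_n-y_n\|^2}{2\langle Aw_n-Ay_n,z_n-y_n\rangle}\Big\}$$
if the denominator is positive, and $\tau_{n+1}=\tau_n$ otherwise.

With the cyclic control and the truncation (3), the two versions are the schemes of Theorems 3.5 and 3.6 of [5].

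We call $C=H$, $A=B_1=B_2=0$, $S=I$ the *basic case*. There both versions reduce to
$$x_{n+1}=\gamma_nx_n+(1-\gamma_n)u_n+\beta_n(f(x_n)-\rho Fu_n).\tag{7}$$
In the basic case, every result of this section holds with $\kappa_0$ in place of $\kappa$.

After a translation we may assume in the proofs that $x^*=0$. The vector $b=f(0)-\rho F0$ then satisfies $\langle b,p\rangle\le0$ for all $p\in\Omega$. Put $d_n=\|x_n-x_{n-1}\|$ and
$$E_n=\|u_n-q_n\|^2+\|q_n-x_n\|^2+\|w_n-y_n\|^2+\|y_n-z_n\|^2+\|T_nz_n-w_n\|^2.$$
By (2),
$$\|x_n-S_{i_n}x_n\|\le2\sqrt{E_n}+\alpha_nd_n.\tag{8}$$

We use two facts from [5, Lemma 3.2 and inequality (10)], which hold for any sequence $\{w_n\}$. The step sizes $\tau_n$ are nonincreasing and at least $\min\{\tau_1,\mu/L\}$, and
$$\|z_n\|^2\le\|w_n\|^2-\Big(1-\mu\frac{\tau_n}{\tau_{n+1}}\Big)\big(\|w_n-y_n\|^2+\|y_n-z_n\|^2\big).\tag{9}$$
Call $n$ *exceptional* if $\tau_{n+1}<\sqrt\mu\,\tau_n$. Every run has at most $J$ exceptional indices, where $J$ depends only on $\tau_1,L,\mu$.

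The letters $c,K$ denote positive constants that may change from line to line. In the next two lemmas, no constant or error sequence depends on the control, the $\alpha_n$ or the initial points.

**Lemma 3.2.** *For all $n$,*
$$\|x_{n+1}\|^2+d_{n+1}^2+E_n\le K(\|x_n\|^2+\|u_n\|^2+\beta_n^2).\tag{10}$$
*Given $\kappa'>\kappa$, there are $c>0$, $n_0$ and a sequence $e_n=o(\beta_n)$ with $e_n\ge\beta_n^{3/2}$ such that, for all nonexceptional $n\ge n_0$,*
$$\|x_{n+1}\|^2+\frac{d_{n+1}^2}{\kappa'}+cE_n\le\gamma_n\|x_n\|^2+(1-\gamma_n)\|u_n\|^2+\Xi_n,\tag{11}$$
*where $\Xi_n=2\beta_n\big(\langle b,x_n\rangle-\sigma\|x_n\|^2\big)+e_n(1+\|x_n\|^2)$.*

*Proof.* We have $\|q_n\|\le\|u_n\|$ and $\|w_n\|\le K(\|x_n\|+\|u_n\|+\beta_n)$. Since $0=P_C(-\tau_nA0)$, we get $\|y_n\|\le(1+\tau_1L)\|w_n\|$. Since $y_n=P_{C_n}(w_n-\tau_nAw_n)$, we get $\|z_n-y_n\|\le\tau_1L\|w_n-y_n\|$. Together with $\|T_nz_n\|\le(1+\theta_n)\|z_n\|$, these bounds prove (10).

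For (11), call a quantity *negligible* if its modulus is at most $o(\beta_n)(1+\|x_n\|^2)+o(1)E_n$, uniformly over all runs. Write $w_n=\hat w+\beta_ng$, where $\hat w=\gamma_nx_n+(1-\gamma_n)q_n$. Then
$$\|g\|+\|\hat w\|\le K\big(1+\|x_n\|+\sqrt{E_n}\big),\qquad\|g-(f-\rho F)x_n\|+\|\hat w-x_n\|\le K\sqrt{E_n}.$$
Also
$$2\beta_n(1+\|x_n\|)\sqrt{E_n}\le\beta_n^{3/2}(1+\|x_n\|)^2+\beta_n^{1/2}E_n.$$
Hence $\beta_n^2\|g\|^2$, $\theta_n\|w_n\|^2$ and $\beta_n\big(\langle g,\hat w\rangle-\langle(f-\rho F)x_n,x_n\rangle\big)$ are negligible. Since $\rho F-f$ is $\sigma$-strongly monotone,
$$\|w_n\|^2\le\|\hat w\|^2+2\beta_n\big(\langle b,x_n\rangle-\sigma\|x_n\|^2\big)+\text{negligible}.$$

Apply (5) to $\hat w$ and to $x_{n+1}$, and use Lemma 2.1 and (9). For nonexceptional $n$ this gives
$$\|x_{n+1}\|^2+Q_n\le\gamma_n\|x_n\|^2+(1-\gamma_n)\|u_n\|^2+2\beta_n\big(\langle b,x_n\rangle-\sigma\|x_n\|^2\big)+\text{negligible},$$
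where
$$\begin{aligned}Q_n={}&\frac1{\kappa_0}\|\hat w-x_n\|^2+\frac{1-\lambda}\lambda\|x_{n+1}-w_n\|^2+(1-\gamma')c_G\|u_n-q_n\|^2\\&+\lambda'(1-\sqrt\mu)\big(\|w_n-y_n\|^2+\|y_n-z_n\|^2\big).\end{aligned}$$
By (ii), $Q_n\ge cE_n$. By the Cauchy–Schwarz inequality,
$$\big(\|\hat w-x_n\|+\|x_{n+1}-w_n\|\big)^2\le\kappa Q_n.$$
In the basic case $x_{n+1}=w_n$, so $\kappa_0$ suffices here.

Fix $\kappa_1\in(\kappa,\kappa')$. Then $d_{n+1}^2\le\kappa_1Q_n+K\beta_n^2\|g\|^2$. The fraction $\kappa_1/\kappa'$ of $Q_n$ therefore bounds $d_{n+1}^2/\kappa'$, up to a negligible term. For large $n$, the rest of $Q_n$ absorbs the term $o(1)E_n$ and leaves $cE_n$. This proves (11). □

**Lemma 3.3.** *For each $\varepsilon>0$ there is $K_\varepsilon\ge2$ such that, for every run and all $n\ge K_\varepsilon$,*
$$2\langle b,x_n\rangle\le\varepsilon(1+\|x_n\|^2)+K_\varepsilon\Big(E_{n-1}+E_n+\sum_{l=1}^N\|x_n-S_lx_n\|^2\Big).$$

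*Proof.* Otherwise, for each integer $k\ge2$, some run violates the inequality with $K_\varepsilon=k$ at an index $n=n_k\ge k$. All limits below are taken along these runs and indices.

The points $x_n$ are bounded, and the last bracket tends to zero. After passing to a subsequence, $x_n\rightharpoonup\bar x$ with $2\langle b,\bar x\rangle\ge\varepsilon$. It suffices to show that $\bar x\in\Omega$, since this contradicts (1).

Since $E_n\to0$ and $\beta_n\to0$, each of $u_n,q_n,w_n,y_n,z_n,T_nz_n$ is at distance $o(1)$ from $x_n$. Since $E_{n-1}\to0$, so are $w_{n-1},z_{n-1},T_{n-1}z_{n-1}$. Thus $T_nx_n-x_n\to0$ and $T_{n-1}x_n-x_n\to0$. In the power version,
$$\|x_n-Sx_n\|\le\|x_n-S^nx_n\|+(1+\theta_1)\|S^{n-1}x_n-x_n\|\to0.$$
In both versions, Lemma 2.2 shows that $\bar x$ is fixed by $S$, by $G$ and by every $S_l$.

For the variational inequality we use the perturbation argument of [5, Lemma 3.4]. We have $y_n\rightharpoonup\bar x\in C$. We may assume $A\bar x\ne0$, so that $\liminf\|Ay_n\|>0$ by (o3). Fix $y\in C$. The projection inequality
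$$\tau_n\langle Aw_n,y-y_n\rangle\ge\langle w_n-y_n,y-y_n\rangle$$
yields numbers $0\le s_n\to0$ with $\langle Ay_n,y-y_n\rangle\ge-s_n$. The points $y^n=y+s_nAy_n/\|Ay_n\|^2$ tend to $y$ and satisfy $\langle Ay_n,y^n-y_n\rangle\ge0$. Pseudomonotonicity gives $\langle Ay^n,y^n-y_n\rangle\ge0$, and in the limit $\langle Ay,y-\bar x\rangle\ge0$. By Lemma 2.3, $\bar x\in\mathrm{VI}(C,A)$. □

**Theorem 3.4.** *Let the $i_n$ be independent and uniform on $\{1,\dots,N\}$, and let $x_0,x_1$ be deterministic. Suppose that $\gamma_n\equiv\gamma$, $\alpha_n\equiv\alpha\ge0$ and*
$$t\kappa\alpha(1+\alpha)<1.$$
*Then $\mathbb E\|x_n-x^*\|^2\to0$. In the basic case it suffices that $\alpha<\gamma/(1-\gamma)$.*

*Proof.* **Step 1.** We define an energy, in the manner of Alvarez and Attouch [1]. Choose $\kappa'>\kappa$ with $t\alpha(1+\alpha)<1/\kappa'$. The inequality $t\kappa_0\alpha(1+\alpha)<1$ holds, and it is equivalent to $t\alpha<\gamma$. Put
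$$\Sigma(x)=\frac1N\sum_{l=1}^N\|S_lx\|^2\le\|x\|^2,\qquad V_n=\|x_n\|^2-t\alpha\Sigma(x_{n-1})+\frac{d_n^2}{\kappa'}.$$
Identity (5) with $s=-\alpha$ gives $\alpha\|x_{n-1}\|^2\le(1+\alpha)\|x_n\|^2+\alpha(1+\alpha)d_n^2$. Hence
$$(\gamma-t\alpha)\|x_n\|^2\le V_n\le\|x_n\|^2+d_n^2/\kappa'.\tag{12}$$

**Step 2.** We deal with the exceptional indices. Put
$$R_n=\gamma\|x_n\|^2+t\|u_n\|^2-t\alpha\Sigma(x_n)+\Xi_n.$$
Since $t\alpha<\gamma$ and $e_n\ge\beta_n^{3/2}$, we have $R_n\ge c(\|x_n\|^2+\|u_n\|^2+\beta_n^2)$ from a deterministic index on. For large $n$, Lemma 3.2 therefore gives $V_{n+1}+cE_n\le R_n$ if $n$ is not exceptional. It also gives $V_{n+1}+cE_n\le\Theta R_n$ in any case, for a constant $\Theta\ge1$.

Let $W_n=\Theta^{-j_n}$, where $j_n$ counts the exceptional indices below $n$. Then $\Theta^{-J}\le W_n\le1$ and
$$W_{n+1}(V_{n+1}+cE_n)\le W_nR_n.\tag{13}$$

**Step 3.** We take expectations. Let $\mathbb E_n$ denote conditioning on $i_1,\dots,i_{n-1}$. These indices determine $x_{n-1}$, $x_n$ and $W_n$. By (5) and independence,
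$$\mathbb E_n\|u_n\|^2\le(1+\alpha)\Sigma(x_n)-\alpha\Sigma(x_{n-1})+\alpha(1+\alpha)d_n^2.$$
Consequently $\mathbb E_nR_n\le V_n-cd_n^2+\Xi_n$.

Put $a_n=\mathbb E(W_nV_n)$ and $D_n=\mathbb E(E_n+d_n^2)$. By (8),
$$\mathbb E\sum_l\|x_n-S_lx_n\|^2=N\,\mathbb E\|x_n-S_{i_n}x_n\|^2\le KD_n.$$
For $0<\varepsilon\le\sigma/2$ and large $n$, Lemma 3.3, (12) and (13) now give
$$a_{n+1}\le(1-\sigma\beta_n)a_n-cD_n+2\varepsilon\beta_n+K'_\varepsilon\beta_n(D_{n-1}+D_n).$$
Lemma 2.6 yields $a_n\to0$. The conclusion follows from (12) and $W_n\ge\Theta^{-J}$. □

**Theorem 3.5.** *Let the control be $M$-almost cyclic. Suppose that*
$$\alpha_nd_n\le a\sqrt{\beta_n}\,d_n+\epsilon_n,\qquad 0\le\epsilon_n=o(\beta_n),$$
*where $a\ge0$ and $t^2\kappa a^2<2\sigma$. Then $x_n\to x^*$.*

*Proof.* Choose $\kappa<\kappa'<\kappa''$ with $t^2\kappa''a^2<2\sigma$. We have $\|u_n\|\le\|x_n\|+a\sqrt{\beta_n}d_n+\epsilon_n$ and
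$$2ta\sqrt{\beta_n}\,d_n\|x_n\|\le t^2\kappa''a^2\beta_n\|x_n\|^2+d_n^2/\kappa''.$$
Put $V_n=\|x_n\|^2+d_n^2/\kappa'$ and $D_n=E_n+d_n^2$. There are finitely many exceptional indices, so for large $n$ inequality (11) gives
$$V_{n+1}\le V_n-cD_n-c\beta_n\|x_n\|^2+2\beta_n\langle b,x_n\rangle+o(\beta_n).\tag{14}$$

Each $l$ equals $i_j$ for some $j\in(n-M,n]$, and then $\|x_n-S_lx_n\|\le\|x_j-S_{i_j}x_j\|+2\|x_n-x_j\|$. By (8),
$$\sum_l\|x_n-S_lx_n\|^2\le K\sum_{j=0}^MD_{n-j}+o(1).$$
Insert this bound and Lemma 3.3 into (14), and use $\|x_n\|^2=V_n-d_n^2/\kappa'$. Lemma 2.6 then applies to $V_n$ and gives $V_n\to0$. □

The case $a=0$ contains Theorems 3.5 and 3.6 of [5], without the hypothesis $S^nx_n-S^{n+1}x_n\to0$.

## 4. Examples

Throughout this section $\gamma_n\equiv\gamma$, $\lambda_n\equiv\lambda$, and $\{\beta_n\}$ satisfies (i).

Theorems 4.1, 4.2 and 4.5 exploit the negative coefficient of $S_{i_n}x_{n-1}$ in (2). If $S_{i_n}$ moves the previous iterate toward the solution more than it moves the current one, the inertial term points away from the solution. In the first example, the iterate also stores the recent history of the control, and $S_1$ reads it.

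**Theorem 4.1.** *Let $0<\alpha<1/t$ and $2\le N\le M$. There are a finite-dimensional space $H$, nonexpansive mappings $S_1,\dots,S_N$ with a common fixed point, a starting point $x_0=x_1$ and a number $c_*>0$ with the following property. For all $f,F,\rho$ as in (o4) there is $\bar\beta>0$ such that, if $\sup\beta_n\le\bar\beta$, the iteration (7) with $\alpha_n\equiv\alpha$ satisfies*
$$\|x_n-S_lx_n\|\ge c_*\qquad\text{for all }n\text{ and }l$$
*under every $M$-almost cyclic control.*

*Proof.* For such a control, put $\chi_n=1$ if $i_n=1$ and $\chi_n=0$ otherwise. Put $\chi_n=0$ for $n\le0$. Among the positive indices, all runs of ones and of zeros have length less than $M$.

**Step 1.** We assign weights to histories. Let $R=(1+\alpha)M/\alpha$. Suppose that the word $(\chi_{n-2M},\dots,\chi_{n-1})$ ends with a zero, then $k$ ones, then $j$ zeros, where $1\le k<M$ and $0\le j<M$. In that case put $\psi_n=R^{Mk-j}$. Otherwise put $\psi_n=0$. Define
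$$g_n=\chi_n\big(\alpha\psi_{n-1}-(1+\alpha)\psi_n\big).$$
We claim that, for every finite interval $\mathcal I$ of positive integers,
$$\sum_{n\in \mathcal I}g_n\ge c_0|\mathcal I|-K_0,\tag{15}$$
where $c_0=1/(2M)$ and $K_0>0$ depends only on $\alpha$ and $M$.

Consider a maximal run of $k$ ones that starts at $s$ and is followed by exactly $j\ge1$ zeros. Associate with it the block $\{s+1,\dots,s+k+j\}$. At $n=s+i$ with $1\le i<k$, we have $\psi_n=R^{Mi}\le R^{Mk-j}$. At $n=s+k+j$, we have $\psi_n=R^{Mk-j}$ and $\psi_{n-1}=R^{Mk-j+1}$. At all other indices of the block, $g_n=0$. The sum over the block is therefore at least
$$R^{Mk-j}\big(\alpha R-(1+\alpha)k\big)\ge1.$$
The blocks are disjoint, have length below $2M$, and cover all $n>M$. Since $g_n$ is bounded, (15) follows.

**Step 2.** We store the history in finitely many coordinates. Let $\mathbf e_0,\dots,\mathbf e_m$ be the standard basis of $\mathbf R^{m+1}$. Let $U\mathbf e_k=\mathbf e_{k+1}$ for $k<m$, and $U\mathbf e_m=0$. Define $\xi_0=\xi_1=0$ and
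$$\xi_{n+1}=\gamma\xi_n+t\chi_n\mathbf e_0+\tfrac t2U\big((1+\alpha)\xi_n-\alpha\xi_{n-1}\big).\tag{16}$$
The generating function of the $k$-th coordinate of $\xi_n$ is
$$\frac{tz}{1-\gamma z}\,\Phi(z)^k\sum_n\chi_nz^n,\qquad\text{where }\ \Phi(z)=\frac{tz(1+\alpha-\alpha z)}{2(1-\gamma z)}.$$

For $z\ne z'$, the equation $\Phi(z)=\Phi(z')$ is equivalent to $1+\alpha-\alpha z=\alpha z'(1-\gamma z)$. This has no solution with $|z|,|z'|\le1$. Indeed, $v=1-z$ has nonnegative real part and $t\alpha<1$, so
$$|1+\alpha-\alpha z|=|1+\alpha v|>|t\alpha+\gamma\alpha v|=\alpha|1-\gamma z|.$$
By compactness, $\Phi$ is holomorphic and injective near a closed disc $\overline{\mathbb D}$ centred at $0$ of radius greater than one.

The set $\Phi(\overline{\mathbb D})$ has connected complement. By Runge's theorem, polynomials in $\Phi$ approximate each function $z^{j-1}(1-\gamma z)/t$ uniformly on $\overline{\mathbb D}$. Cauchy's estimates then give polynomials $P_1,\dots,P_{2M}$ such that the Taylor coefficients of
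$$\frac{tz}{1-\gamma z}P_j(\Phi(z))-z^j$$
have $\ell^1$-norm at most $1/3$. Since $\Phi$ has real Taylor coefficients, we may take the $P_j$ real.

Let $m$ be the largest of their degrees. The coefficients of $P_j$ define a linear functional $\ell_j$ on $\mathbf R^{m+1}$ such that
$$|\ell_j(\xi_n)-\chi_{n-j}|\le1/3\qquad(1\le j\le2M)$$
for all controls and all $n\ge0$. Hence states with different words are a fixed positive distance apart, even if they come from different controls. The rule $\xi_n\mapsto\psi_n$ is thus well defined and Lipschitz on the set of all states. Extend it to an $L_\psi$-Lipschitz function $\psi:\mathbf R^{m+1}\to[0,\infty)$.

**Step 3.** We define a model iteration on $H=\mathbf R^{m+1}\times\mathbf R$. For $\varepsilon\in(0,1)$ and $\nu>0$, put
$$\tilde S_1(\xi,h)=\big(\mathbf e_0+\tfrac12U\xi,\ (1-\varepsilon)h-\nu\psi(\xi)\big),\qquad\tilde S_l(\xi,h)=\big(\tfrac12U\xi,\ (1-\varepsilon)h\big)\quad(l\ge2).$$
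We have $((1-\varepsilon)s+s')^2\le(1-\varepsilon)s^2+s'^2/\varepsilon$ for real $s,s'$. So these mappings are nonexpansive when $\nu^2L_\psi^2\le3\varepsilon/4$.

Run (7) with these mappings and with $\beta_n=0$. The first component obeys (16). With $r=t\alpha(1-\varepsilon)$, the second obeys
$$h_{n+1}=(1+r-t\varepsilon)h_n-rh_{n-1}+t\nu g_n.\tag{17}$$
The characteristic polynomial of (17) has the value $t\varepsilon>0$ at $1$. Its roots tend to $1$ and $t\alpha$ as $\varepsilon\to0$. For small $\varepsilon$, they therefore satisfy $0<r_2<r_1<1$ and $c_0/(1-r_1)>K_0$. Fix such an $\varepsilon$, and then fix an admissible $\nu$.

Put $\hat h_n=h_n-r_2h_{n-1}$, so that $\hat h_{n+1}=r_1\hat h_n+t\nu g_n$. Choose $h_0=h_1$ with $\hat h_1=t\nu c_0/(1-r_1)$. Summation by parts and (15) give
$$\hat h_{n+1}=\hat h_1+t\nu\sum_{j=0}^{n-1}r_1^j(g_{n-j}-c_0)\ge\hat h_1-t\nu K_0=:h_*>0.$$
Thus $h_n\ge h_*$ for all $n$ and all $M$-almost cyclic controls.

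The recursion (16) is triangular with diagonal coefficient $\gamma<1$, the roots of (17) lie in $(0,1)$, and $\psi$ is Lipschitz. Estimating the coordinates in turn gives two facts, uniformly in the control. The model iterates are bounded. If an error of norm at most $\varpi$ is added at each step, they move by at most $K_1\varpi$, for a constant $K_1$.

**Step 4.** We create a common fixed point and restore the viscosity term. Let $\mathcal K$ consist of the points within distance $h_*/2$ of some model iterate of some $M$-almost cyclic control. This set is bounded. On it, every $\tilde S_l$ lowers the last coordinate by at least $c_*:=\varepsilon h_*/2$.

Let $p=(0,-P)$. If $P$ is large, then for all $x\in\mathcal K$,
$$\|x-p\|^2-\|\tilde S_lx-p\|^2\ge\|x\|^2-\|\tilde S_lx\|^2+2Pc_*\ge0.$$
By Lemma 2.4, there are nonexpansive mappings $S_l:H\to H$ that fix $p$ and agree with $\tilde S_l$ on $\mathcal K$.

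Start (7) at the initial point of the model. As long as $x_{n-1},x_n\in\mathcal K$, step $n$ is a model step with the error $\beta_n(f(x_n)-\rho Fu_n)$. This error has norm at most $K_2\bar\beta$, where $K_2$ does not depend on the control. If $K_1K_2\bar\beta\le h_*/2$, induction shows that $x_n\in\mathcal K$ for all $n$. □

Take $0<\alpha<\gamma/t$ and $M=2N-1$. Theorems 3.4 and 4.1 then apply to the same problem, parameters and starting point. Sampling with replacement converges in mean square, while every realization of random reshuffling stays away from $\Omega$.

For the cyclic control there is a planar example with projections. Attracting cycles are a familiar obstruction for the heavy-ball method [12, 14]. Here they occur for arbitrarily small inertia.

**Theorem 4.2.** *Let $0<\alpha\le\gamma/t$. There are $m,\varepsilon>0$ such that the half-planes*
$$H_1=\{\xi\le-1\},\qquad H_2=\{\xi\ge1+\varepsilon h\},\qquad H_3=\{h\le m\xi\}$$
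*of the $(\xi,h)$-plane have a common interior point and the following holds. Let $S_l=P_{H_l}$, let $f,F,\rho$ satisfy (o4), and let $\sup\beta_n$ be small enough. Then, for a nonempty open set of initial pairs, the cyclic iteration (7) with $\alpha_n\equiv\alpha$ approaches a $3$-cycle that lies outside $H_1\cup H_2$.*

*Proof.* For any $m,\varepsilon>0$, the point $(-2,-P)$ is interior to all three half-planes when $P$ is large.

Put $r=t\alpha\le\gamma$. First set $\beta_n=0$ and replace each $S_l$ by the projection onto the boundary line of $H_l$. The period map $(x_2,x_3)\mapsto(x_5,x_6)$ is then affine and depends continuously on $(m,\varepsilon)$. At $m=\varepsilon=0$ it is given by
$$\begin{aligned}\xi_4&=\xi_3+r(\xi_3-\xi_2),&\xi_5&=\gamma\xi_4-t,&\xi_6&=\gamma\xi_5+t,\\h_4&=\gamma h_3,&h_5&=h_4+r(h_4-h_3),&h_6&=h_5+r(h_5-h_4).\end{aligned}$$
The nonzero eigenvalues of its linear part are $\gamma(\gamma-rt)$ and $1-t(1+r+r^2)$, and both lie in $(0,1)$. For small $(m,\varepsilon)$ there is therefore a unique $3$-periodic orbit. It is exponentially stable and depends continuously on $(m,\varepsilon)$.

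At $m=\varepsilon=0$, with $e=2/(1+\gamma+\gamma r)$, this orbit has
$$\xi_1=1-(\gamma-rt)e,\qquad\xi_2=1-e,\qquad\xi_3=1-\gamma e.$$
So for small $(m,\varepsilon)$, all three points lie outside $H_1\cup H_2$, and $\xi_3>\xi_2$.

Now take $\varepsilon=0$ and a small $m>0$. On the periodic orbit, $h_2-h_1=r(h_1-h_3)$ and $h_3-h_2=r^2(h_1-h_3)$. These equations force $h_1=h_2=h_3$. Put $v_j=h_j-m\xi_j$. The second coordinate of the step that uses $S_3$ then gives $(1+\alpha)v_3=\alpha v_2$. Hence
$$v_3=\alpha(v_2-v_3)=\alpha m(\xi_3-\xi_2)>0,\qquad v_2>0.$$
Thus $x_2$ and $x_3$ lie outside $H_3$. Fix this $m$, and choose $\varepsilon>0$ so small that all the strict inequalities persist.

Near the cycle, every point to which $P_{H_l}$ is applied lies outside $H_l$. There $P_{H_l}$ agrees with the projection onto the boundary line. In a suitable norm, the $k$-th period map of (7) is therefore locally a strict contraction plus an error $O(\beta_{3k}+\beta_{3k+1}+\beta_{3k+2})$. A small ball about the cycle is invariant when $\sup\beta_n$ is small. Since $\beta_n\to0$, the iterates approach the cycle. □

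It remains to show that the constants of Section 3 are optimal. We regard $\mathbf C$ as a real Hilbert space.

**Lemma 4.3.** *Let $0<k<\kappa$. There are an integer $N_0\ge2$ and a real $\vartheta$ such that*
$$\omega=e^{2\pi i/N_0},\qquad\zeta=1-\lambda+\lambda e^{i\vartheta}\ne0,\qquad\Lambda=\frac{\omega/\zeta-\gamma}t$$
*satisfy $|\Lambda|^2<1+|\omega-1|^2/(tk)$. If $k<\kappa_0$, one may take $\vartheta=0$ and any $N_0\ge2$.*

*Proof.* With $v=\omega/\zeta$, expansion gives
$$t(|\Lambda|^2-1)=|v|^2-1+|v-1|^2/\kappa_0.$$
This proves the last assertion. In general, put $\varphi=2\pi/N_0$ and $\vartheta=\varphi/((1-\lambda)\kappa)$. The right side is then
$$\lambda(1-\lambda)\vartheta^2+(\varphi-\lambda\vartheta)^2/\kappa_0+O(\varphi^3)=\varphi^2/\kappa+O(\varphi^3).$$
So any large $N_0$ will do. □

The next example uses rotations, the standard test for inertial bounds; compare [8, Section 3.2].

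**Proposition 4.4.** *Let $\alpha>0$ satisfy $t\kappa\alpha(1+\alpha)>1$, and suppose that $\rho\eta\beta_n<t$ for all $n$. There are linear data on $\mathbf C$, with $S_1=\dots=S_N$, for which the plain version with $\alpha_n\equiv\alpha$ has an unbounded run. If $\alpha>\gamma/t$, the data may be taken in the basic case.*

*Proof.* Choose $k<\kappa$ with $tk\alpha(1+\alpha)\ge1$, taking $k<\kappa_0$ if $\alpha>\gamma/t$. Lemma 4.3 gives
$$|\Lambda|^2<1+\alpha(1+\alpha)|\omega-1|^2=|1+\alpha-\alpha/\omega|^2.$$
Hence, for some $z$ near $\omega$ with $|z|>1$, the number
$$s=\frac{z/\zeta-\gamma}{t(1+\alpha-\alpha/z)}$$
satisfies $0<|s|<1$.

Take $C=H=\mathbf C$, $A=B_1=B_2=0$, $f=\delta I$, $F=\eta I$, $S=e^{i\vartheta}I$ and $S_l=sI$. The algorithm becomes
$$x_{n+1}=\zeta\big[(\gamma+\delta\beta_n)x_n+(t-\rho\eta\beta_n)s\big((1+\alpha)x_n-\alpha x_{n-1}\big)\big].$$
Its limiting characteristic equation has the root $z$. Lemma 2.5 gives an unbounded solution. □

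**Theorem 4.5.** *Let $a,m_0>0$ and $t^2\kappa a^2>2\sigma$. There are $N\ge2$ and $\bar\beta>0$ with the following property. Suppose that*
$$\beta_1\le\bar\beta,\qquad1\le\beta_n/\beta_{n+1}\le1+m_0\beta_n\quad\forall n.\tag{18}$$
*Then, for suitable data on an infinite-dimensional separable Hilbert space, the cyclic plain version with $\alpha_n=a\sqrt{\beta_n}$ has a run with these properties:*

* *it converges weakly to a point different from $x^*$;*
* *it has no strongly convergent subsequence;*
* *it satisfies $\alpha_nd_n=O(\beta_n)$.*

*If $t^2\kappa_0a^2>2\sigma$, this holds in the basic case for every $N\ge2$.*

Condition (18) holds with $m_0=1$ for $\beta_n=(n+n_0)^{-s}$, where $0<s\le1$ and $n_0$ is large.

*Proof.* We prescribe the run and then interpolate the mappings, as is done for cycles in [12].

Choose $k<\kappa$ with $t^2ka^2>2\sigma$, taking $k<\kappa_0$ for the last assertion. Take $N=N_0$ and $\omega,\vartheta,\zeta,\Lambda$ from Lemma 4.3. Put $D=atk$ and $\phi=D/|\omega-1|$. Then $\phi^2(|\Lambda|^2-1)<aD$ and $aD>2\sigma/t$. We can therefore choose $p\in(0,D)$ and $\varepsilon\in(0,1)$ such that $h:=ap-\sigma/t$ satisfies
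$$aD<2(1-\varepsilon)h.\tag{19}$$
Below, the constants in $O(\cdot)$ do not depend on the indices or on $\{\beta_n\}$, and $\bar\beta$ is taken sufficiently small.

**Step 1.** We construct slowly moving unit vectors in $H_0=L^2(\mathbf R)\oplus\mathbf R$. Let
$$\xi(s)=\big(\sqrt{1-\varepsilon}\,(2/\pi)^{1/4}e^{-(\,\cdot\,-s)^2},\ \sqrt\varepsilon\big).$$
Then $\|\xi(s)\|=1$, the derivatives $\xi',\xi''$ are bounded, and
$$\|\xi(s)-\xi(s')\|^2=2(1-\varepsilon)\big(1-e^{-(s-s')^2/2}\big).$$
Put $\beta_0=\beta_1$, $s_0=0$ and $s_{n+1}=s_n+\beta_n^{5/6}$. Let $\xi_n=\xi(s_n)$ and $\Delta_n=\xi_{n+1}-\xi_n$. For a pair $n,m$, write $\varrho=\|\xi_n-\xi_m\|$. This is comparable to $\min\{1,|s_n-s_m|\}$.

By (18), $|\log(\beta_n/\beta_m)|\le|s_n-s_m|$. We have $2\sqrt{\beta_n\beta_m}/(\beta_n+\beta_m)=1/\cosh\big(\frac12\log(\beta_n/\beta_m)\big)$ and $\cosh s\le e^{s^2/2}$. Hence
$$\big(\sqrt{\beta_n}-\sqrt{\beta_m}\big)^2\le\frac{(\beta_n+\beta_m)\varrho^2}{2(1-\varepsilon)}.\tag{20}$$
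For $n<m$ we obtain
$$\beta_n^{5/6}=O(\varrho),\qquad1-\beta_m/\beta_n=O(\varrho),\qquad\|\Delta_n-\Delta_m\|=O(\beta_n^{5/6}\varrho).\tag{21}$$
The first estimate holds because $s_m-s_n\ge\beta_n^{5/6}$, and the second follows from (20). The third follows from
$$\Delta_n-\Delta_m=\int_0^{\beta_m^{5/6}}\big(\xi'(s_n+s)-\xi'(s_m+s)\big)\,ds+\int_{\beta_m^{5/6}}^{\beta_n^{5/6}}\xi'(s_n+s)\,ds.$$
Moreover $0<s_{m+1}-s_{n+1}\le s_m-s_n$. Therefore
$$\|\xi_{n+1}-\xi_{m+1}\|\le\varrho,\qquad\text{and so}\qquad\langle\xi_n-\xi_m,\Delta_n-\Delta_m\rangle\le0.\tag{22}$$

**Step 2.** We prescribe the run. Take $C=H=H_0\oplus\mathbf C$, $A=B_1=B_2=0$, $f=\delta I$, $F=\eta I$ and $S=I\oplus e^{i\vartheta}$. Put
$$x_n=\big(\xi_n,\ \phi\sqrt{\beta_n}\,\omega^n\big),\qquad t_n=(t-\rho\eta\beta_n)(1+ap\beta_n),$$
$$Y_n=\frac{(I\oplus\zeta^{-1})x_{n+1}-(\gamma+\delta\beta_n)x_n}{t_n},\qquad Z_n=\big(1-p\sqrt{\beta_n}\big)Y_n.$$
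Suppose that nonexpansive mappings $S_l$ satisfy
$$S_l0=0,\qquad S_lx_n=Y_n,\qquad S_lx_{n-1}=Z_n\qquad(n\ge1,\ n\equiv l \bmod N).\tag{23}$$
Then $u_n=(1+ap\beta_n)Y_n$, so $\{x_n\}$ is a run of the algorithm, and $x^*=0$.

For each $l$, the arguments in (23) are distinct because $N\ge2$. By Lemma 2.4, it suffices to check that (23) increases no distance. Since $\gamma+\delta\beta_n+t_n-1=th\beta_n+O(\beta_n^2)$, we have
$$Y_n=\Big((1-h\beta_n)\xi_n+\frac{\Delta_n}{t_n}+O(\beta_n^2),\ \ \Lambda\phi\sqrt{\beta_n}\,\omega^n+O(\beta_n^{3/2})\Big).\tag{24}$$

**Step 3.** We check the four kinds of pairs.

*(a) Pairs containing $0$.* We have $2\langle\xi_n,\Delta_n\rangle=-\|\Delta_n\|^2$. So (24) gives $\|Y_n\|^2=1+O(\beta_n)$, and by (19),
$$\|Y_n\|^2-\|x_n\|^2\le(aD-2h)\beta_n+O(\beta_n^{5/3})\le0.$$
Also $\|Z_n\|\le(1-p\sqrt{\beta_n})(1+O(\beta_n))\le1\le\|x_{n-1}\|$.

*(b) The pair $x_n,x_m$, with $n<m$ and $n\equiv m$.* By (21) and (24), the first component of $Y_n-Y_m$ is
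$$\xi_n-\xi_m-h(\beta_n\xi_n-\beta_m\xi_m)+\frac{\Delta_n-\Delta_m}{t_n}+O(\beta_n^{7/6}\varrho).$$
Here $\|\beta_n\xi_n-\beta_m\xi_m\|=O(\beta_n\varrho)$ and $2\langle\xi_n-\xi_m,\beta_n\xi_n-\beta_m\xi_m\rangle=(\beta_n+\beta_m)\varrho^2$. By (21) and (22), the squared norm of this component is at most
$$\varrho^2-h(\beta_n+\beta_m)\varrho^2+O(\beta_n^{7/6}\varrho^2).$$
Since $\omega^n=\omega^m$, the second component has modulus $|\Lambda|\phi(\sqrt{\beta_n}-\sqrt{\beta_m})+O(\beta_n^{2/3}\varrho)$. Hence, by (19) and (20),
$$\|Y_n-Y_m\|^2-\|x_n-x_m\|^2\le\Big(\frac{aD}{2(1-\varepsilon)}-h\Big)(\beta_n+\beta_m)\varrho^2+O(\beta_n^{7/6}\varrho^2)\le0.$$

*(c) The pair $x_{n-1},x_{m-1}$, with $n<m$ and $n\equiv m$.* By (6), (b), (20) and (21),
$$\begin{aligned}\|Z_n-Z_m\|^2&\le\big(1-p\sqrt{\beta_n}\big)\|x_n-x_m\|^2+O(\beta_n\varrho^2+\beta_n^{3/2}\varrho)\\&\le\big(1-p\sqrt{\beta_n}+O(\beta_n^{2/3})\big)\varrho^2\le\varrho^2.\end{aligned}$$
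By (22), $\varrho\le\|\xi_{n-1}-\xi_{m-1}\|\le\|x_{n-1}-x_{m-1}\|$.

*(d) The pair $x_{n-1},x_m$, with $n\equiv m$ in either order or equal.* From (20) we get
$$\beta_m=O(\beta_n+\beta_1\varrho^2),\qquad\big|\sqrt{\beta_n}-\sqrt{\beta_m}\big|=O\big(\sqrt{\beta_n}\varrho+\sqrt{\beta_1}\varrho^2\big).$$
Thus (6) and (b) give
$$\|Z_n-Y_m\|^2\le\|x_n-x_m\|^2-p\sqrt{\beta_n}\varrho^2+p^2\beta_n+O\big(\beta_n^{3/2}+\beta_1\sqrt{\beta_n}\varrho^2\big).$$
The second component of $x_{n-1}-x_n$ has modulus at least $D\sqrt{\beta_n}$. Its two components have norms $O(\beta_n^{5/6})$ and $O(\sqrt{\beta_n})$. Expanding about $x_n$, we find
$$\|x_{n-1}-x_m\|^2\ge\|x_n-x_m\|^2+D^2\beta_n-O\big(\beta_n^{5/6}\varrho+\sqrt{\beta_1\beta_n}\,\varrho^2\big).$$
Since $2\beta_n^{5/6}\varrho\le\beta_n^{1/12}(\beta_n+\sqrt{\beta_n}\varrho^2)$ and $p<D$, it follows that
$$\|x_{n-1}-x_m\|^2-\|Z_n-Y_m\|^2\ge(D^2-p^2)\beta_n+p\sqrt{\beta_n}\varrho^2-O(\beta_1^{1/12})\big(\beta_n+\sqrt{\beta_n}\varrho^2\big)\ge0.$$
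So the mappings in (23) exist.

**Step 4.** We read off the conclusions. Since $\sum\beta_n=\infty$, we have $s_n\to\infty$. Hence $x_n\rightharpoonup(0,\sqrt\varepsilon,0)\ne x^*$. Since $\|x_n\|\to1>\sqrt\varepsilon$, no subsequence converges strongly. Finally $d_n=O(\sqrt{\beta_n})$, so $\alpha_nd_n=O(\beta_n)$. □

**Remark 4.6.** Take the basic-case example of Theorem 4.5 with $\rho\eta\le1$, so that the standing assumptions of [5] hold. Replacing $S_l$ by $x\mapsto sS_l(x/s)$ multiplies the run by $s>0$. Given $\epsilon>0$, we can thus arrange that $\alpha_nd_n\le\epsilon\beta_n$ for all $n$. By taking $\beta_1$ small, we can also make $\sup\alpha_n$ as small as we wish. So for every $N\ge2$, the condition $\epsilon_n/\beta_n\to0$ in Theorems 3.5 and 3.6 of [5] cannot be weakened to $\epsilon_n\le\epsilon\beta_n$, however small $\epsilon$ and the cap on the inertia are.
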